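\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hv}{\widehat{\vartheta}}
\newcommand{\hvo}{\widehat{\vartheta}_{\mathrm{oracle}}}
\newcommand{\hvs}{\widehat{\vartheta}_{\star}}
\newcommand{\Ni}{N_{\circ}}
\newcommand{\Nb}{N_{\partial}}
\newcommand{\li}{\lambda_{\circ}}
\newcommand{\Ind}{\mathbf{1}}
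\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wrap}{wrap}

\title{Volume estimation with the wrapping hull\\ from one leave-one-out identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baldin estimates the volume of a set in an intersection stable class from the
wrapping hull of a Poisson sample. His main theorem says that an explicit oracle
estimator is unbiased, has uniformly minimal variance, and that this variance is
the expected missing volume divided by the intensity. We give a proof in which the
mean and the variance are read off by inserting two test functions into a
leave-one-out identity. It needs no stopping sets, no spatial Markov property and
no conditional law of the interior points. The same identity yields the oracle
inequality for unknown intensity, with explicit constants. Both results are false
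under intersection stability alone. We prove the main theorem under conditions
which we show to be necessary, hence for every class in which it is true.
\end{abstract}

\section{Introduction}

The hull of a uniform sample is smaller than the set from which the sample was
drawn, so its volume has to be corrected upwards. \citet{RR} did this for planar
convex sets by a dilation. Optimal rates were obtained through sample splitting by
\citet{Gayraud} and, under a rolling ball condition, by \citet{APR}. For a Poisson
sample on a convex set, \citet{BR} found the unbiased estimator of uniformly
minimal variance (UMVU). \citet{Baldin} proposed to extend their theory to all
classes of compact sets that are closed under intersections. That extension is the
subject of this note.

\subsection{Main result and outline}

Let $\Ab$ be such a class. The data are the $N$ points of a Poisson process of
intensity $\lambda$ on an unknown $A\in\Ab$. The \emph{wrapping hull} $\Ah$ is the
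smallest member of $\Ab$ containing them. It has $\Ni$ of the points in its
interior and $\Nb$ on its boundary. The volume $|A|$ is estimated, for known and
for unknown $\lambda$ respectively, by
\[
 \hvo=|\Ah|+\frac{\Nb}{\lambda},\qquad \hv=\frac{N+1}{\Ni+1}\,|\Ah| .
\]
The main theorem of \citet[Theorem~3.1]{Baldin} is the assertion
\begin{equation}\label{eq:main}
 \hvo\text{ is UMVU},\qquad \Var(\hvo)=\frac{\E|A\setminus\Ah|}{\lambda}.
\end{equation}
It comes with two companions: $\Ah$ is complete and sufficient (his Theorem~3.3),
and $\hv$ satisfies an oracle inequality (his Theorem~4.2).

As stated, \eqref{eq:main} cannot be proved. It fails for a class of three
intervals, and also for two of the classes treated by Baldin, the $r$-convex sets
and the polytopes with fixed normals. Call a sample point \emph{redundant} if it
lies in the wrapping hull of the other points. The missing hypotheses are these.
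\begin{itemize}
 \item[(R)] Almost surely, the redundant points are exactly the sample points in
 the interior of $\Ah$.
 \item[(M)] Almost surely, $\hvo$ equals a measurable function of $\Ah$.
\end{itemize}
For convex sets both follow from the fact that the sample points on the boundary
are the vertices of the hull. We prove the following.
\begin{itemize}
 \item Assertion \eqref{eq:main} holds \emph{if and only if} (R) and (M) hold.
 Unbiasedness and the variance formula need only (R)
 (Theorem~\ref{thm:oracle} and Proposition~\ref{prop:nec}).
 \item The hull is complete and sufficient in every class (Theorem~\ref{thm:cs}).
 \item The oracle inequality holds under (R), and thus whenever \eqref{eq:main}
 does (Theorem~\ref{thm:ineq}). It needs some hypothesis, but we do not claim that
 (R) is necessary for it.
\end{itemize}
Section~\ref{sec:ppp} contains the leave-one-out identity.
Sections~\ref{sec:oracle} and~\ref{sec:data} treat known and unknown intensity.
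Section~\ref{sec:classes} tests (R) and (M) on concrete classes, and the Appendix
comments on two conventions.

\subsubsection{A one-dimensional counterexample}

Take $\Ab=\{\varnothing,[0,1-\eps],[0,1]\}$ and $A=[0,1]$. Then $\Nb=0$ almost
surely, so $\hvo=\hv=|\Ah|$. This estimator is biased downwards for every
$\lambda$, contrary to \eqref{eq:main}.

Now let $\eps=\lambda^{-2}$ and $\lambda\to\infty$. The missing volume
$V=|A\setminus\Ah|$ equals $0$ with probability $1-e^{-1/\lambda}$, equals $1$ with
probability $e^{-\lambda}$, and equals $\eps$ otherwise. Thus $V/\eps\to1$ in
$L^2$. The left side of the oracle inequality \eqref{eq:ineq} is asymptotic to
$\eps$, while its right side is $o(\eps)$ for any choice of numerical constants.

No other estimator rescues the variance formula. The likelihood ratio of
$[0,1-\eps]$ to $[0,1]$ has variance $e^{\lambda\eps}-1$, and its covariance with
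any unbiased $U$ of finite variance is $-\eps$. By Cauchy--Schwarz,
\[
 \Var(U)\ge\frac{\eps^2}{e^{\lambda\eps}-1}
 =\lambda^{-3}\Bigl(1-\frac1{2\lambda}+O(\lambda^{-2})\Bigr),
\]
which eventually exceeds
$\E V/\lambda=\lambda^{-3}\bigl(1-\lambda^{-1}+O(\lambda^{-2})\bigr)$.

\subsection{Relationship to earlier proofs}

Earlier treatments are organised around a spatial Markov property: given the
boundary points, the remaining points form a Poisson process on the hull.
\citet{BR} obtain it from stopping sets and set-indexed martingales, and
\citet{Baldin} refers to their argument. \citet{LM22} prove it for abstract hull
operators by means of a stopping set theorem of \citet{LPY}, and they represent the
estimation error as a Kabanov--Skorohod integral. The shortest derivation we know
is in \citet[Theorem~2.2 and Remark~5.4]{LM26}. It uses the Mecke equations of all
orders, a factorial moment expansion and uniqueness of Laplace functionals. The
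variance is then obtained by conditioning or, as they note, from the first two
factorial moments. Their results cover far more general spaces than ours, and (R)
is a one-point, almost sure form of their insertion tolerance.

The proof below leaves the Markov property out and only ever deletes one point.
Lemma~\ref{lem:loo} is the symmetry argument of \citet{Efron}, or equivalently a
case of the one-point formula of \citet{Mecke}. Its use for the mean is classical.
Our observation is that it gives an identity of the type introduced by
\citet{Chen}, from which the variance and the risk of $\hv$ follow by substitution.

The saving is largest for the oracle inequality, whose proof \citet{Baldin} omits.
The proof for convex sets \citep[Theorems~4.4 and~4.5]{BR} uses the conditional
law, an auxiliary pseudo-estimator, asymptotics of an exponential integral and a
moment identity of \citet{BeR}. We need none of these, and keep only the splitting
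at $|\Ah|=|A|/2$. The completeness argument is essentially that of \citet{BR} and
\citet{Baldin}. We merge it with the Lehmann--Scheff\'e step so that the note is
self-contained.

\section{Poisson samples and the wrapping hull}\label{sec:ppp}

Fix a convex compact window $\Eb\subseteq\R^d$ of positive volume. Throughout,
$\Ab$ is a family of compact subsets of $\Eb$ which contains $\varnothing$ and
$\Eb$ and is closed under arbitrary intersections. Under $\P_A$, $A\in\Ab$, the
sample is $\X=\{X_1,\dots,X_N\}$, where the $X_i$ are uniform on $A$, the number
$N$ is Poisson with mean $\lambda|A|$, and all are independent. If $|A|=0$, the
sample is empty. We drop the subscript $A$ when it is fixed.

\begin{definition}
For finite $S\subseteq\Eb$ let $\wrap S=\bigcap\{B\in\Ab:S\subseteq B\}$. Put
$\Ah=\wrap\X$ and $\li=\lambda|\Ah|$. A point $x\in\X$ is \emph{redundant} if
$x\in\wrap(\X\setminus\{x\})$, that is, if deleting it does not change the hull.
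\end{definition}

As in \citet{Baldin}, $\Ah$ is understood to be a random compact set, so that
$|\Ah|$, $\Ni$, $\Nb$ and the indicators below are measurable. As in his
completeness proof, the statistic $\Ah$ carries the $\sigma$-algebra
\[
 \sigma(\Ah)=\sigma\bigl(\{\Ah\subseteq B\}:B\in\Ab\bigr),
\]
and (M) refers to this $\sigma$-algebra. We have
$\{\Ah\subseteq A\}=\{\X\subseteq A\}$, and under $\P_\Eb$ the points inside and
outside $A$ are independent. Hence
\begin{equation}\label{eq:cond}
 \P_A=\P_\Eb(\,\cdot\mid\Ah\subseteq A).
\end{equation}
In (R) and (M), ``almost surely'' refers to $\P_\Eb$. It means: for every $k$ and
Lebesgue almost every $k$-tuple of points. Such a property therefore holds almost
surely under every $\P_A$, and for all subsamples of $\X$ at once.

\begin{lemma}[Leave-one-out identity]\label{lem:loo}
For every measurable $F\ge0$,
\[
 \E\sum_{x\in\X\text{ redundant}}F(\X\setminus\{x\})=\E\bigl[\li F(\X)\bigr].
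\]
\end{lemma}

\begin{proof}
Both sides vanish if $|A|=0$. Otherwise let $p_k=\P(N=k)$ and
$\X_k=\{X_1,\dots,X_k\}$. By symmetry the left side is
\[
 \sum_{k\ge0}(k+1)p_{k+1}\,\E\bigl[\Ind(X_{k+1}\in\wrap\X_k)\,F(\X_k)\bigr].
\]
Since $\wrap\X_k\subseteq A$, integrating over $X_{k+1}$ turns the indicator into
$|\wrap\X_k|/|A|$. Finally, $(k+1)p_{k+1}=\lambda|A|\,p_k$.
\end{proof}

\begin{corollary}
Assume \textup{(R)}. Let $f(j)=f(j,\li,\Nb)$ be measurable, and either non-negative
or polynomially bounded. Then
\begin{equation}\label{eq:key}
 \E\bigl[\Ni\,f(\Ni-1)\bigr]=\E\bigl[\li\,f(\Ni)\bigr],
\end{equation}
where the left integrand is $0$ if $\Ni=0$.
\end{corollary}

\begin{proof}
There are $\Ni$ redundant points. Deleting one of them preserves $\li$ and $\Nb$
and lowers $\Ni$ by one. Apply the lemma to the positive and negative parts of
$f(\Ni)$.
\end{proof}

\section{The oracle estimator: known intensity}\label{sec:oracle}

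\begin{theorem}\label{thm:oracle}
Assume \textup{(R)}. For all $A\in\Ab$,
\[
 \E\hvo=|A|,\qquad \Var(\hvo)=\frac{\E|A\setminus\Ah|}{\lambda}.
\]
If \textup{(M)} holds as well, then $\hvo$ is UMVU.
\end{theorem}

\begin{proof}
Put $T=\lambda\hvo=\Nb+\li$, so that $N-T=\Ni-\li$. Taking $f=1$ in \eqref{eq:key}
gives $\E T=\E N=\lambda|A|$. Taking $f(j)=j+1+\Nb+T$ gives
$\E[\Ni(N+T)]=\E[\li(N+T+1)]$, that is,
\[
 \E[N^2-T^2]=\E[(\Ni-\li)(N+T)]=\E\li .
\]
Hence $\Var(T)=\Var(N)-\E\li=\lambda\,\E|A\setminus\Ah|$. Under (M), $\hvo$ is an
unbiased function of $\Ah$, so it is UMVU by the next theorem.
\end{proof}

\begin{theorem}\label{thm:cs}
For every class $\Ab$ and known $\lambda$, the hull $\Ah$ is sufficient and
complete. Up to null sets, $\hvs=\E_\Eb[N/\lambda\mid\Ah]$ is the only
$\sigma(\Ah)$-measurable unbiased estimator of $|A|$, and it is the unique UMVU
estimator.
\end{theorem}

\begin{proof}
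Let $U$ be a $\P_\Eb$-integrable statistic. The conditioning event in
\eqref{eq:cond} lies in $\sigma(\Ah)$, so $\E_\Eb[U\mid\Ah]$ is a version of
$\E_A[U\mid\Ah]$ for every $A$. This is sufficiency.

Suppose that $\E_AU=0$ for all $A\in\Ab$. By \eqref{eq:cond}, the measures
$U^+d\P_\Eb$ and $U^-d\P_\Eb$ agree on the events $\{\Ah\subseteq A\}$. These
events are closed under intersection and include the sure event, so the two
measures agree on $\sigma(\Ah)$. Thus $\E_\Eb[U\mid\Ah]=0$. For
$\sigma(\Ah)$-measurable $U$ this is completeness.

If $U$ is unbiased for $|A|$, the same conclusion applied to $U-N/\lambda$ gives
$\E_A[U\mid\Ah]=\hvs$ for all $A$. Consequently
\begin{equation}\label{eq:pyth}
 \Var_A(U)=\Var_A(\hvs)+\E_A(U-\hvs)^2 ,
\end{equation}
and the remaining claims follow.
\end{proof}

This finishes the proof of \eqref{eq:main}. We now show that its hypotheses exclude
no class in which the conclusion is true.

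\begin{proposition}\label{prop:nec}
If $\hvo$ is UMVU for a given $\lambda>0$, then \textup{(R)} and \textup{(M)} hold.
\end{proposition}

\begin{proof}
Work under $\P_\Eb$. By Theorem~\ref{thm:cs}, $\hvo=\hvs$ almost surely, which
gives (M). This equality holds for all subsamples too. So deleting a redundant
point, which preserves $\Ah$, also preserves $\hvo$ and hence $\Nb$. Redundant
points are therefore interior. By Lemma~\ref{lem:loo} with $F=1$, their expected
number is $\E\li$. By unbiasedness, $\E\Ni=\lambda|\Eb|-\E\Nb=\E\li$ as well. Hence
almost surely there are no other interior points.
\end{proof}

\begin{remark}\label{rem:all}
In every class, the variance formula survives as an upper bound for $\hvs$:
\[
 \Var(\hvs)\le\frac{2}{\lambda}\,\E|A\setminus\Ah'| ,
\]
where $\Ah'$ is the hull of a sample of intensity $\lambda/2$. To see this, use
sample splitting as in \citet{Gayraud} and \citet{APR}. Fair coins divide $\X$ into
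independent Poisson samples $\X'$ and $\X''$. Let $\Ah'=\wrap\X'$. Given $\X'$, the
variable $|\Ah'|+2\lambda^{-1}\#(\X''\setminus\Ah')$ has mean $|A|$ and variance
$2\lambda^{-1}|A\setminus\Ah'|$. Average it over the coins and apply
\eqref{eq:pyth}.
\end{remark}

\section{The data-driven estimator}\label{sec:data}

For $|A|>0$ write $V=|A\setminus\Ah|$ and
\[
 \alpha(\lambda,A)=\frac1{|A|}\Bigl(\frac{\Var(V)}{\E V}+\E V\Bigr)
 =\frac{\E V^2}{|A|\,\E V}\le1 .
\]
The following is Theorem~4.2 of \citet{Baldin}, with his unspecified constants
taking the values $c=19$ and $c_1=1$.

\begin{theorem}\label{thm:ineq}
Assume \textup{(R)}. If $A\in\Ab$ and $\lambda|A|\ge1$, then
\begin{equation}\label{eq:ineq}
\begin{split}
 \E\bigl[(\hv-|A|)^2\bigr]^{1/2}\le{}&
 \bigl(1+19\,\alpha(\lambda,A)\bigr)\Var(\hvo)^{1/2}\\
 &+\lambda^{-1}\,\E[\Nb^4]^{1/4}\,\P(V\ge|A|/2)^{1/4}.
\end{split}
\end{equation}
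\end{theorem}

\begin{proof}
Let $n=\lambda|A|$, $D=\lambda V=n-\li$ and $G=\{V<|A|/2\}=\{\li>n/2\}$. Then
\[
 \lambda(\hv-|A|)=Z+\Nb Y,\qquad
 Z=\lambda(\hvo-|A|)=\Nb-D,\qquad Y=\frac{\li}{\Ni+1}-1 .
\]
By Theorem~\ref{thm:oracle}, $s^2:=\E Z^2=\E D=\E\Nb$. With
$\alpha=\alpha(\lambda,A)$ we also have $\E D^2=n\alpha s^2$.

\emph{Moments of $Y$.} Let $g$ be a polynomially bounded function of $(\li,\Nb)$.
Applying \eqref{eq:key} from right to left, once and twice respectively, gives
\begin{align}
 \E\frac{g\li}{\Ni+1}&=\E[g;\,\Ni\ge1],\label{eq:one}\\
 \E\frac{g\li^2}{(\Ni+1)^2}&=\E\Bigl[\frac{g\li}{\Ni};\,\Ni\ge1\Bigr]
 =\E\Bigl[\frac{g\Ni}{\Ni-1};\,\Ni\ge2\Bigr].\notag
\end{align}
Therefore
\begin{equation}\label{eq:Y}
 \E[gY]=-\E[g;\,\Ni=0],\qquad \E[gY^2]=\E[g\,h(\Ni)],
\end{equation}
where $h(0)=1$, $h(1)=-1$ and $h(j)=1/(j-1)$ for $j\ge2$. Note that
$h(j)\le\min\{1,3/(j+1)\}$.

\emph{The second moment of $\Nb$.} If $\Nb=0$, then by (R) the points can be
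deleted one at a time without changing the hull. In that case
$\Ah=\wrap\varnothing=\varnothing$, so $N=0$. Hence
$\E D=\E\Nb\ge1-e^{-n}>1/2$, and $s^2\le2(\E D)^2\le2\,\E D^2$. It follows that
\begin{equation}\label{eq:Nb}
 \E\Nb^2=\E(D+Z)^2\le2\,\E D^2+2s^2\le6\,\E D^2 .
\end{equation}

\emph{The risk.} We use \eqref{eq:Y} together with
$-2Z\Nb=2\Nb(D-\Nb)\le D^2/2$, then $\Ind_G\le2\li/n$ together with
\eqref{eq:one}, and finally \eqref{eq:Nb}:
\begin{align*}
 \E(Z+\Nb Y\Ind_G)^2
 &\le s^2+\E\Bigl[\Ind_G\,\frac{D^2/2+3\Nb^2}{\Ni+1}\Bigr]\\
 &\le s^2+\frac{\E[D^2+6\Nb^2]}{n}
 \le s^2(1+37\alpha)\le s^2(1+19\alpha)^2 .
\end{align*}
By \eqref{eq:Y}, the bound $h\le1$ and Cauchy--Schwarz,
\[
 \E(\Nb Y\Ind_{G^c})^2\le\E[\Nb^2\Ind_{G^c}]\le\E[\Nb^4]^{1/2}\,\P(G^c)^{1/2}.
\]
The triangle inequality in $L^2$ and division by $\lambda$ give \eqref{eq:ineq}.
\end{proof}

\section{Classes of sets and the conditions (R) and (M)}\label{sec:classes}

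For convex sets, compact sets and rectangles, every Borel function of $\Ah$ is
$\sigma(\Ah)$-measurable (see the Appendix). In these classes (M) asks only that
the hull determine $\Nb$.

\subsection{Convex sets and compact sets}

A vertex of the convex hull is a boundary point and is not redundant. Any other
sample point lies in the convex hull of the remaining points, and almost surely not
on its boundary, which is a null set. So (R) holds. Moreover $\Nb$ is the number of
vertices of $\Ah$, which gives (M).

For the class of all compact sets, $\Ah=\X$. No point is interior or redundant, and
$\Nb=\#\Ah$. Again (R) and (M) hold.

\subsection{Polytopes with fixed normals}

Let $\Ab$ consist of the sets $\{x:\langle x,u_i\rangle\le t_i,\ i\le m\}$
contained in $\Eb$, where the unit vectors $u_i$ are fixed and $\Eb$ is itself of
this form. The hull has $t_i=\max_j\langle X_j,u_i\rangle$, and almost surely there
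are no ties. A point is then on the boundary exactly when it attains one of these
maxima, and exactly then it is not redundant. So (R) holds, and with it
unbiasedness, the variance formula and Theorem~\ref{thm:ineq}.

Minimal variance, however, can fail. Consider axis-parallel rectangles in
$[0,1]^2$. One point may support two sides, and the hull does not show whether this
has happened. Under $\P_\Eb$ and given $N=k\ge2$, the four coordinates of $\Ah$
have density $k^2(k-1)^2|\Ah|^{k-2}$. On the event $\{|\Ah|>0\}$, Bayes' formula
thus makes $\P(N=k\mid\Ah)$ proportional to $k^2(k-1)^2\li^k/k!$. These weights sum
to $(\li^4+4\li^3+2\li^2)e^{\li}$, and logarithmic differentiation yields
\[
 \hvs=|\Ah|+\frac1\lambda\,\frac{4\li^2+12\li+4}{\li^2+4\li+2}.
\]
The last fraction is almost surely not an integer, so it differs from $\Nb$. By
\eqref{eq:pyth}, $\hvs$ has strictly smaller variance than $\hvo$ whenever $|A|>0$.

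\subsection{$r$-convex sets}

Here $\Ah$ is what remains of $\Eb$ after removing all open balls of radius $r$
that miss the sample. Condition (R) fails because a single point can close a hole.
Write $B(z,t)$ for an open ball and suppose that $B(o,3r)\subseteq A$. With
positive probability both of the following occur:
\begin{itemize}
 \item $B(o,r)$ contains exactly one sample point $x$, and $|x-o|<r/4$;
 \item every ball of radius $r/4$ inside the shell $\{y:r<|y-o|<3r\}$ contains a
 sample point.
\end{itemize}
Then $x$ is not redundant, since $B(o,r)$ misses the other points. Now let $B(z,r)$
meet $B(o,r/4)$, so that $|z-o|<5r/4$. If $|z-o|\le r/2$, this ball contains $x$.
Otherwise it contains the ball of radius $r/4$ about $z+\frac{3r}4(z-o)/|z-o|$,
which lies in the shell. In both cases it meets the sample. Hence
$B(o,r/4)\subseteq\Ah$, and $x$ is interior.

The boundary of an $r$-convex set is null by the Lebesgue density theorem, because
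each of its points is touched by an exterior ball. Redundant points are therefore
almost surely interior, as in the convex case. Lemma~\ref{lem:loo} now gives
$\E\li<\E\Ni$, which says that $\E\hvo<|A|$. So $\hvo$ is biased for this class.
Theorem~\ref{thm:cs} and Remark~\ref{rem:all} still apply.

\appendix
\section{Appendix}

\subsection{The $\sigma$-algebra of the hull}

Suppose that every member of $\Ab$ is an intersection of members of one countable
family $\Ab_0\subseteq\Ab$. For convex sets, compact sets and rectangles, take the
traces on $\Eb$ of rational half-spaces, of complements of rational open balls and
of rational rectangles, respectively. For open $O$, compactness shows that
$\{\Ah\subseteq O\}$ is the union of the events $\{\Ah\subseteq B\}$ over those
finite intersections $B$ of members of $\Ab_0$ that lie in $O$. The families
$\{K:K\subseteq O\}$ generate the Borel $\sigma$-algebra of the Hausdorff metric.
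So all Borel functions of $\Ah$ are $\sigma(\Ah)$-measurable.

\citet{Baldin} identifies the two $\sigma$-algebras for every class. They can
differ, and completeness can then fail for the Borel one. Let $\Ab$ consist of
$\varnothing$, $[0,1]$ and all singletons in $[0,1]$. The Borel function equal to
$x-1/2$ at $\{x\}$ and to $0$ elsewhere has mean zero under every $\P_A$, but it is
not $\P_\Eb$-almost surely zero.

\subsection{Sets of volume zero}

As in Baldin's completeness proof, the parameter ranges over all of $\Ab$. If $\Ab$
has members of arbitrarily small positive volume, as in all of
Section~\ref{sec:classes}, excluding the null sets does not enlarge the family of
unbiased estimators. Indeed, for $\P_\Eb$-integrable $U$, \eqref{eq:cond} gives
$\E_BU\to U(\varnothing)$ as $|B|\to0$. Unbiasedness on the sets of positive volume
thus forces $U(\varnothing)=0$, which is unbiasedness on the null sets.

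\end{document}
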